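# Tensor Prediction, Sunflowers and Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tensor prediction when the observed entries come from an arbitrary, unknown distribution. For tensors with $\pm1$ factors we show that independent noise costs almost nothing. If a constant level of the sum-of-squares hierarchy determines most entries of a rank one tensor from $m$ *noiseless* observations, then a polynomial time algorithm recovers them from $m\cdot\mathrm{polylog}(n)$ *noisy* observations. The same bound holds at constant rank with generic coefficients. One algorithm therefore matches the sum-of-squares and low-degree lower bounds on every sampling distribution. More generally, any polynomial size monotone circuit that predicts from $m$ noiseless observations can be turned into a polynomial time algorithm that tolerates noise and uses $mn^{\delta}$ observations.

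Our algorithms do not go through Rademacher complexity, and we show that they could not. We give a natural sampling distribution on which they use polynomially fewer observations than the hierarchy needs for strong refutation. The proofs turn two lower bound techniques, the width method for resolution and the method of approximations for monotone circuits, into decoders.

## 1 Introduction

How many observations does an efficient algorithm need in order to fill in a low rank tensor? For uniformly sampled entries of an $n\times n\times n$ tensor, Barak and Moitra [4] gave an answer within the sum-of-squares hierarchy. Three things happen at about $n^{3/2}$ observations:

- low-width resolution begins to derive new parity constraints from the observed ones;
- the Rademacher complexity of the sum-of-squares norms becomes small, so that random 3-XOR formulas can be strongly refuted;
- efficient prediction in the presence of noise becomes possible.

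Their algorithm comes from the second item and their lower bound from the first. The two agree because two separate calculations, a spectral bound and an expansion bound, give the same exponent.

Entries are rarely sampled uniformly, and the answer is known to depend on the sampling distribution. For order $d$ tensors, $\tilde O(n^{d/2})$ observations always suffice [1, 14, 15], while suitable designs need only $\tilde O(n)$ [20]. The resolution lower bound makes sense for every distribution in between. But it ignores noise, and there is no evident reason for it to be tight. A narrow derivation can use polynomially many observations, and one wrong observation spoils it.

Here we show that the resolution bound is tight for *every* sampling distribution, for tensors with $\pm1$ factors and independent noise. These are the tensors behind the lower bounds in [4]. We also show that Rademacher complexity can miss the threshold by a polynomial factor.

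### 1.1 Tensor Prediction Under Arbitrary Sampling

Fix the order $d$. Let $a\in\{\pm1\}^n$ be unknown and let $T=a^{\otimes d}$. We treat higher rank in Corollary 1.2. Let $\mathcal D$ be an unknown distribution on locations $e\in[n]^d$. This includes asymmetric tensors, since $\mathcal D$ may draw its $d$ indices from disjoint blocks.

An observation is a pair $(e,y)$, where $e\sim\mathcal D$ and $y$ is $T_e$ with its sign flipped with probability $(1-\rho)/2$. We call $\rho$ the *bias*. Observations are independent, including repeated observations of one location. Under *Massart noise* the flip probability is an unknown function of $e$ that is at most $(1-\rho)/2$. The goal is to find a hypothesis $X$ with small error
$$\mathrm{err}(X)=\mathbb E_{e\sim\mathcal D}|X_e-T_e|.$$

We identify a location with the sum in $\mathbb F_2^n$ of the unit vectors of its indices. Then $T_e=\chi(e)$, where $\chi(u)=\prod_{i:u_i=1}a_i$. Given $\chi(u)$ and $\chi(u')$, *resolution* deduces $\chi(u+u')$ by multiplying them.

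For $w\ge d$ and a collection $\Omega$ of locations, let $\mathrm{cl}_w(\Omega)$ be the smallest set that contains $0$ and $\Omega$, and that contains $u+u'$ whenever it contains $u,u'$ and $u+u'$ has Hamming weight at most $w$. Our benchmark is the error of width $w$ resolution on noiseless data:
$$\epsilon_w(m)=\Pr_{\Omega\sim\mathcal D^m,\ e\sim\mathcal D}\big[e\notin \mathrm{cl}_w(\Omega)\big].$$
There is no restriction on the length of the derivations.

### 1.2 Our Results

#### 1.2.1 Upper Bounds

Say that $X$ *makes no mistakes* if $X_e\in\{0,T_e\}$ for every $e$.

**Theorem 1.1** (Main theorem). *Fix $\delta\in(0,1]$. There is an algorithm that takes $w,m,\rho$ and*
$$M=O\Big(m\,(w\log n/\rho)^{2+\delta}\Big)$$
*observations of bias $\rho$, and runs in time $n^{O(w/\delta)}\mathrm{poly}(M)$. For every $\mathcal D$ and $a$, with probability $1-O(1/n)$ its output $X$ makes no mistakes and satisfies*
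$$\mathrm{err}(X)\le 2\epsilon_w(m).$$
*For constant $\rho$, the same holds under Massart noise with $M=m\cdot\exp(O(\sqrt{w\log n}))$.*

For constant $w$ and $\rho$ the algorithm runs in polynomial time, and the price of noise is a polylogarithmic factor. A factor of $\rho^{-2}$ is needed even to learn a single entry. The theorem follows from a version for fixed, worst-case locations (Theorem 4.1).

**Corollary 1.2.** *Let $T=\sum_{s=1}^r\lambda_sa_s^{\otimes d}$ with arbitrary unknown $a_s\in\{\pm1\}^n$ and unknown $\lambda\in[-1,1]^r$. Suppose that the $2^r$ sums $\sum_s\pm\lambda_s$ differ pairwise by at least $\Delta$, and that each observation has independent additive $N(0,\sigma^2)$ noise. For known constants $r,\Delta,\sigma,w>0$, there is a polynomial time algorithm that uses $m\cdot\mathrm{polylog}(n)$ observations and with probability $1-o(1)$ achieves $\mathrm{err}(X)\le2r\epsilon_w(m)+o(1)$.*

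The phenomenon is not special to resolution. A *monotone predictor* is a circuit of binary AND and OR gates. Its inputs are statements "location $e$ was observed with value $b$" and its outputs are statements "$T_e=b$". We require soundness: on noiseless observations of any $a^{\otimes d}$, it outputs only true statements. Its size counts inputs, outputs and gates. It may be tailored to $\mathcal D$, and its internal gates need not stand for parity constraints.

**Theorem 1.3.** *Fix $\delta,\rho\in(0,1]$. Suppose that a monotone predictor of size at most $N$, where $N\ge\max(n,m)$, predicts a fresh entry from $m$ noiseless observations with probability at least $1-\epsilon$, for every $a$. Then there is a $\mathrm{poly}(N)$ time algorithm that takes the circuit and $m\lceil N^\delta\rceil$ observations with Massart noise, and with probability $1-O(1/N)$ outputs an $X$ that makes no mistakes and has $\mathrm{err}(X)\le2\epsilon$. If the circuit is not given, time $N^{O(\log N)}$ suffices.*

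Gaussian elimination is the standard example of an algorithm that noise destroys. Theorem 1.3 says that, for parity constraints, any such example must use negation.

#### 1.2.2 Lower Bounds

Let $K_k$ be the set of tensors $X_e=\tilde{\mathbb E}[Y^e]$, where $\tilde{\mathbb E}$ is a degree $k$ pseudo-expectation satisfying $Y_i^2=1$. After rescaling, $K_k$ lies inside the unit ball of the $k$th norm in [4]. Its Rademacher complexity is
$$R^m(K_k)=\mathbb E\sup_{X\in K_k}\frac1m\sum_{i=1}^m\sigma_iX_{e_i},$$
where $e_i\sim\mathcal D$ and the $\sigma_i$ are random signs. The next statement explains our benchmark. It follows from the construction of Grigoriev [13] and Schoenebeck [27] and from standard arguments.

**Theorem 1.4.** *Let $w\ge d$ be even. For every $\mathcal D$, given $m$ noiseless observations:*

*(a) there is an $X\in K_w$ that fits all of them and has expected error $\epsilon_w(m)$;*

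*(b) $R^m(K_w)\ge\epsilon_w(m)/2$;*

*(c) for uniformly random $a$, every estimator of degree at most $w/d$ in the observed values has mean squared error at least $\epsilon_w(m)$, even if its coefficients depend arbitrarily on the locations.*

So up to the overhead in Theorem 1.1, our algorithm does as well with noise as these methods do without it, on every distribution. By (b), it also inherits every upper bound on Rademacher complexity, including the one in [4].

It can do polynomially better than those bounds. Index the coordinates by the $(d-1)$-subsets of $[q]$, so that $n=\binom q{d-1}$. The *simplicial distribution* picks a uniformly random $d$-subset of $[q]$ and observes the entry indexed by its $d$ subsets of size $d-1$.

**Theorem 1.5.** *Consider the simplicial distribution with constants $d\ge3$ and $\rho,\gamma>0$.*

*(a) With high probability, a polynomial time algorithm recovers every entry in the support of $\mathcal D$ from $\tilde O(q^{\,d-1/(d-1)})$ observations of bias $\rho$.*

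*(b) If $m\le q^{\,d-d/2^{d-1}-\gamma}$, then $R^m(K_k)\ge d!/d^d-o(1)$ for some $k=q^{\Omega(1)}$.*

For $d\ge6$ we have $d/2^{d-1}<1/(d-1)$. Hence there is a polynomial range of $m$ in which noisy prediction takes polynomial time, while strong refutation needs $n^{\Omega(1)}$ levels of the hierarchy.

### 1.3 What Are the Limits?

Independence of the noise is essential in Theorem 1.1. Let $d=3$, let $\mathcal D$ put a small mass $\eta$ on the locations $(i,i,i)$, and let it be uniform otherwise. Resolution succeeds with $O(n\log n/\eta)$ observations. But the arbitrary noise allowed in [4] can erase the diagonal at cost $\eta$. What remains is noisy 3-XOR with uniform sampling, which is conjectured to need $n^{3/2-o(1)}$ observations.

Our results have three further limits. They concern $\pm1$ factors. The overhead is polynomial in $w$, so the exponent of the sample complexity is preserved only for $w=n^{o(1)}$. And optimality is relative to the methods in Theorems 1.3 and 1.4, rather than to all efficient algorithms.

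### 1.4 Further Related Work

For uniform sampling, see [10] for faster agnostic rates and [26] for the sharp tradeoff between time and observations for XOR. Without noise, rank one tensors can be completed by Gaussian elimination [12]. Strong refutation on worst-case hypergraphs is due to [1, 15].

The closest earlier result is that of Guruswami, Hsieh, Kothari and Manohar [14]. They exactly denoise most constraints of any $d$-uniform hypergraph with $\tilde\Omega(n^{d/2})$ edges. This is the right bound for the hardest hypergraphs, whereas ours adapts to each hypergraph. Luo, Ma, Stephan and Zhu [20] obtain nearly linear bounds for one particular sampling design, and they allow real factors.

Several known results also pass from noiseless to noisy problems. Kearns [18] does so for statistical query algorithms, with a polynomial bound on the number of samples. Barto and Kozik [5] show that constraint languages of bounded width are robustly satisfiable, but parity is not such a language. Hązła, Samorodnitsky and Sberlo [16] show that linear codes that correct random erasures also correct random errors, without giving an efficient decoder. Saptharishi, Shpilka and Volk [25] give an efficient reduction of this kind for Reed–Muller codes. Theorem 4.1 can be read as an efficient reduction for all low rate linear codes with a narrow erasure decoder. Ghazi and Lee [11] showed that the hierarchy is a poor decoder for random LDPC codes, which is similar in spirit to Theorem 1.5.

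Our ingredients are classical. Voting over parity checks goes back to threshold decoding [21], and also appears in [8] and in the sunflower boosting of [2]. Spread families are from Alweiss, Lovett, Wu and Zhang [3]. Width for parity derivations is from [6], and the intermediate clause argument is from Ben-Sasson and Wigderson [7]. Section 6 uses Razborov's method of approximations [23], in the average-case style of Rossman [24]. What we add is a dichotomy: whenever one of these lower bound arguments gets stuck, the obstruction lets us learn a new parity exactly.

## 2 Connections Between Resolution and Voting

Let the observations be $(e_1,y_1),\dots,(e_M,y_M)$, and let $\xi_i=y_i\chi(e_i)$ be the noise. For $P\subseteq[M]$ write $e(P)=\sum_{i\in P}e_i$ and $y^P=\prod_{i\in P}y_i$, and define $\xi^P$ similarly.

Our algorithms maintain a subspace $E\subseteq\mathbb F_2^n$ on which $\chi$ is known *exactly*. Linear algebra inside $E$ is then safe. Say that $P$ *represents* $v$ if $v+e(P)\in E$. Each representation gives a computable vote for $\chi(v)$:
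$$\chi(v+e(P))\,y^P=\chi(v)\,\xi^P.\tag{1}$$
Call $P$ *reduced* if the vectors $e_i$, $i\in P$, are linearly independent modulo $E$. Deleting subsets whose sum lies in $E$ turns any representation into a reduced one, in polynomial time.

Suppose that resolution often derives some $u\notin E$ from a small random subsample. These derivations may be too long to vote with. But a long derivation passes through a vector whose representation has moderate size, and a narrow derivation has few vectors to pass through. Each particular representation is unlikely to survive subsampling, so some vector must have very many of them. Among these we find a family that, apart from a common core, overlaps so little that its vote is almost surely correct. The vote may concern a vector of large weight that the derivation never mentions. This does not matter, because it still increases the dimension of $E$, and the dimension can increase only $n$ times.

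We pass from $\mathcal D$ to subsamples as follows.

**Lemma 2.1.** *Suppose a property of unordered collections of $m$ locations has probability at least $1/2$ under $\mathcal D^m$, and let $M\ge m\lceil16\ln N\rceil$. Then with probability at least $1-N^{-2}$, the property holds for at least a quarter of the $m$-subsets of $e_1,\dots,e_M$.*

*Proof.* The fraction in question is a U-statistic of order $m$ with a kernel in $[0,1]$. By Hoeffding's inequality for U-statistics [17], it falls $t$ below its mean with probability at most $\exp(-2\lfloor M/m\rfloor t^2)$. Take $t=1/4$. $\square$

## 3 Spread Families

**Definition 3.1.** A nonempty family $\mathcal G$ of sets is *$\Lambda$-spread* if, for every set $A$, the fraction $\mu(A)$ of members that contain $A$ is at most $\Lambda^{-|A|}$.

**Lemma 3.2.** *Let $\Lambda\ge1$, and let $\mathcal F$ be a family of more than $\Lambda^j$ reduced representations of one vector, each of size $j$. In time $\mathrm{poly}(|\mathcal F|,2^j,n,M)$ we can find a vector $v\notin E$ and a $\Lambda$-spread family of representations of $v$, all of the same size $j'\in[1,j]$.*

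*Proof.* Let $u$ be the vector represented, and let $\mathcal F_A$ be the members of $\mathcal F$ that contain $A$. Choose an inclusion-maximal $A$ with $|\mathcal F_A|\ge\Lambda^{-|A|}|\mathcal F|$. The empty set qualifies, and we only need to search over subsets of members of $\mathcal F$.

Since $|\mathcal F_A|>\Lambda^{j-|A|}\ge1$, we have $|A|<j$. By maximality, $\mathcal G=\{P\setminus A:P\in\mathcal F_A\}$ is $\Lambda$-spread. All its members represent $v=u+e(A)$. They are nonempty and reduced, so $v\notin E$. $\square$

A single vote has bias only $\rho^j$. The point of the next lemma is that the spread required is nevertheless polynomial in $j$ and $1/\rho$ when the biases are equal.

**Lemma 3.3.** *Let $\xi_i\in[-1,1]$ be independent, with means in $[\rho,\kappa\rho]$. Let $k\ge2$, and let $\mathcal G$ be a $\Lambda$-spread family of $j$-sets with $\Lambda\ge64jk\kappa^{2j}/\rho^2$. Then $Z=|\mathcal G|^{-1}\sum_{Q\in\mathcal G}\xi^Q$ is positive with probability at least $1-e^{-k}$.*

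*Proof.* We have $\mathbb EZ\ge\rho^j$. Write $\zeta_i=\xi_i-\mathbb E\xi_i$ and expand:
$$Z-\mathbb EZ=\sum_{A\ne\emptyset}c_A\zeta^A,\qquad0\le c_A\le\mu(A)(\kappa\rho)^{j-|A|}.$$
Each $\zeta_i$ has mean zero and lies in $[-2,2]$, and $|Z-\mathbb EZ|^k$ is convex in each $\zeta_i$ separately. So its expectation can only increase when we replace the $\zeta_i$, one at a time, by uniform elements of $\{\pm2\}$.

The hypercontractive inequality [22] states that $\|\sum_Ab_A\sigma^A\|_k^2\le\sum_A(k-1)^{|A|}b_A^2$ for uniform signs $\sigma$. Using $\kappa\ge1$, $\mu(A)\le\Lambda^{-|A|}$ and $\sum_{|A|=i}\mu(A)=\binom ji$, we get
$$\|Z-\mathbb EZ\|_k^2\le(\kappa\rho)^{2j}\sum_{A\neq\emptyset}\mu(A)^2\Big(\frac{4k}{\rho^2}\Big)^{|A|}\le(\kappa\rho)^{2j}\Big[\Big(1+\frac{4k}{\rho^2\Lambda}\Big)^j-1\Big].$$
Since $4kj/(\rho^2\Lambda)\le\kappa^{-2j}/16$, the bracket is at most $\kappa^{-2j}/8$. Hence $\|Z-\mathbb EZ\|_k\le\rho^j/\sqrt8\le\mathbb EZ/e$, and Markov's inequality completes the proof. $\square$

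## 4 Resolution on Subsamples

All we use about width is that there are few vectors of small weight. So let $\mathcal V\subseteq\mathbb F_2^n$ be any explicitly given set that contains $0$ and $e_1,\dots,e_M$, and let $N\ge\max(|\mathcal V|,n,3)$. For $W\subseteq[M]$, let $\mathrm{cl}(W)$ be the closure of $\{0\}\cup\{e_i:i\in W\}$ under sums of two vectors that land in $\mathcal V$. Call $u$ *robust* if $u\in\mathrm{cl}(W)$ for at least a quarter of the $m$-subsets $W$.

**Theorem 4.1.** *Let $K\ge32$ be an integer, and set*
$$g=\Big\lceil\frac{\ln N}{\ln K}\Big\rceil,\qquad\Lambda=\Big\lceil\frac{256\,g\,\kappa^{4g}\ln N}{\rho^2}\Big\rceil,\qquad M=K\Lambda m.$$
*Fix any $e_1,\dots,e_M\in\mathcal V$. Let the labels $y_i\in[-1,1]$ be independent, with $\rho\le\mathbb E[y_i]\chi(e_i)\le\kappa\rho$. There is an algorithm that runs in time $\mathrm{poly}(N,M)\Lambda^{O(g)}$ and, with probability at least $1-2/N$, outputs a subspace $E$ containing every robust vector, together with the restriction of $\chi$ to $E$.*

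The algorithm starts with $E=\{0\}$ and proceeds in rounds. A round starts with empty families $\mathcal F(u,j)$ for $u\in\mathcal V$ and $1\le j\le2g$. It performs up to $32R$ independent *trials*, where $R=2N\Lambda^{2g}$. A trial has three steps.

(a) Choose a uniformly random $m$-subset $W\subseteq[M]$.

(b) Generate $\mathrm{cl}(W)$ one vector at a time. When a vector $u$ first appears, assign it a reduced representation $P(u)\subseteq W$. Take $P(0)=\emptyset$. For an initial vector $e_i$, reduce $\{i\}$. For a vector obtained as $u'+u''$, reduce the symmetric difference of $P(u')$ and $P(u'')$.

(c) For each $u$ with $1\le|P(u)|\le2g$, insert $P(u)$ into $\mathcal F(u,|P(u)|)$ if it is not already there.

As soon as some $\mathcal F(u,j)$ has more than $\Lambda^j$ members, we say that the round *overflows*. We then apply Lemma 3.2 to obtain $v\notin E$ and a spread family $\mathcal G$. We declare $\chi(v)$ to be the sign of the sum of the votes (1) over $\mathcal G$, add $v$ to $E$, and start a new round. If a round ends without overflowing, the algorithm stops.

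**Lemma 4.2.** *If some robust vector lies outside $E$, then the round overflows with probability at least $1-e^{-R}$.*

*Proof.* Let $u^*\notin E$ be robust. Condition on the earlier trials of the round, and suppose there has been no overflow.

**Claim 4.3.** *The next trial inserts a new set with probability at least $1/8$.*

*Proof.* With probability at least $1/4$ we have $u^*\in\mathrm{cl}(W)$. In that case $P(u^*)$ is nonempty, because $u^*\notin E$. If $|P(u^*)|\le g$, then step (c) offers $P(u^*)$ to one of the families of $u^*$. Otherwise, consider the first generated vector $u$ with $|P(u)|>g$. It is not an initial vector, so it is a sum of two earlier ones, and $|P(u)|\le2g$. Then step (c) offers $P(u)$ to a family $\mathcal F(u,j)$ with $j>g$.

The offered set is contained in $W$. So it is new unless $W$ contains a set already stored in a family of $u^*$, or in a family with $j>g$. A fixed $j$-set lies in $W$ with probability at most $(m/M)^j=(K\Lambda)^{-j}$, and each family of $j$-sets has at most $\Lambda^j$ members. Since $K^g\ge N$, this exception has probability at most
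$$\sum_{j\ge1}K^{-j}+N\sum_{j>g}K^{-j}\le\frac2{K-1}<\frac18.\qquad\square$$

Without an overflow, the families hold at most $N\sum_{j=1}^{2g}\Lambda^j\le R$ sets in total. So the probability of no overflow is at most $\Pr[\mathrm{Bin}(32R,1/8)\le R]$, which is at most $e^{-R}$ by the Chernoff bound. $\square$

*Proof of Theorem 4.1.* Every overflow increases $\dim E$, so there are at most $n+1$ rounds. This gives the running time. By Lemma 4.2, the algorithm stops with a robust vector outside $E$ with probability at most $(n+1)e^{-R}\le1/N$.

The subspaces $E$, the vectors $v$ and the families $\mathcal G$ depend only on the locations and the random subsets $W$. They do not depend on the labels. Condition on all of them, and apply Lemma 3.3 with $k=2\ln N$ and $j\le2g$ to each of the at most $n$ families. With probability at least $1-1/N$, every sum $\sum_{Q\in\mathcal G}\xi^Q$ is positive. On this event, (1) and induction on the rounds show that every declared value is correct. $\square$

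## 5 Putting It All Together

*Proof of Theorem 1.1.* Let $\mathcal V$ be the vectors of weight at most $w$, and let $N=(n+1)^w$. Write $p(u)=\Pr_{\Omega\sim\mathcal D^m}[u\in\mathrm{cl}_w(\Omega)]$. By Lemma 2.1 and a union bound, with probability at least $1-1/N$ every $u$ with $p(u)\ge1/2$ is robust.

Condition on the locations and run the algorithm of Theorem 4.1. Set $X_e=\chi(e)$ for $e\in E$ and $X_e=0$ otherwise. With overall probability at least $1-3/N$, this $X$ makes no mistakes and
$$\mathrm{err}(X)\le\Pr_{e\sim\mathcal D}[p(e)<1/2]\le2\,\mathbb E_{e\sim\mathcal D}[1-p(e)]=2\epsilon_w(m).$$

It remains to choose $K$. If all biases are equal, or more generally if $\kappa\le1+1/\ln N$, take $K=\max(32,\lceil(\ln N/\rho)^\delta\rceil)$. Then $\kappa^{4g}=O(1)$ and $\Lambda=O((\ln N/\rho)^2)$, which gives the stated $M$. Moreover
$$\Lambda^g\le\Lambda N^{\ln\Lambda/\ln K}=\Lambda N^{O(1/\delta)}.$$
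For Massart noise take $\kappa=1/\rho$ and $K=\max(32,\lceil\exp\sqrt{\ln N}\rceil)$. Then $g=O(\sqrt{\ln N})$, $\Lambda=\exp(O(\sqrt{\ln N}))$ and $\Lambda^g=N^{O(1)}$. $\square$

*Proof of Corollary 1.2.* Let $\chi_s$ be the character of $a_s$. Consider any $\hat\lambda\in[-1,1]^r$ whose signed sums are $\Delta/2$-separated. For $z\in\{\pm1\}^r$, let $f_z$ be the density of $N(\langle\hat\lambda,z\rangle,\sigma^2)$. Distinct translates of a Gaussian density are linearly independent. So the Gram matrix of the $f_z$ is invertible, and by compactness its inverse is bounded uniformly in $\hat\lambda$. Hence, for some constant $\rho>0$, there are linear combinations $\phi_1,\dots,\phi_r$ of the $f_z$ that are bounded by $1$, are $O(1)$-Lipschitz, and satisfy
$$\int\phi_sf_z=\rho z_s\quad\text{for all }z.$$

Suppose $\|\hat\lambda-\lambda\|_\infty\le1/\ln^2N$. Applying $\phi_s$ to an observation at $e$ then gives a label in $[-1,1]$ with mean $\rho(1\pm O(1/\ln^2N))\chi_s(e)$. The previous proof applies with $\kappa\le1+1/\ln N$ and recovers $\chi_s$ on $E$.

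Run this procedure for every $s$ and every separated $\hat\lambda$ in a grid of spacing $1/\ln^2N$. Use the same locations and coins in all runs, so that they share one subspace $E$. Each of the $\mathrm{polylog}(n)$ grid points gives a candidate that equals $\sum_s\hat\lambda_s\hat\chi_s(e)$ on $E$ and zero elsewhere, where $\hat\chi_s$ is the output of run $s$. All candidates are bounded by $r$, and one of them is within $o(1)$ of $T$ throughout $E$.

Choose the candidate with least squared loss on $\lceil\ln N\rceil$ fresh observations. Differences of losses are sub-Gaussian with parameter $O(1)$. So with probability $1-o(1)$, the chosen $X$ has mean squared error within $o(1)$ of the best candidate. All candidates agree outside $E$, so $\mathbb E[(X_e-T_e)^2\mathbf 1_{e\in E}]=o(1)$. The locations outside $E$ have mass at most $2\epsilon_w(m)$, and the error at each of them is at most $r$. $\square$

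## 6 Monotone Circuits

Here we prove Theorem 1.3. We may assume that $N$ is large. Set $M=m\lceil N^\delta\rceil$ and
$$g=\lceil6/\delta\rceil,\quad s=\lceil4^{g+1}\ln N\rceil,\quad h=2gs,\quad D=\lceil2\rho^{-4g}(h+2\ln N)\rceil,\quad t=hD,\quad\Lambda=4g^2t.$$
Thus $g=O(1)$, $h=O(\log N)$ and $\Lambda=O(\log^2N)$.

As before we maintain a subspace $E$ on which $\chi$ is known. The gates no longer correspond to vectors, so we vote on a small subspace at once.

**Definition 6.1.** A *cluster* consists of a subspace $U\subseteq\mathbb F_2^n/E$ spanned by at most $h$ of the $e_i$, together with at least $t$ disjoint sets $B\subseteq[M]$ of size at most $2g$, each with $e(B)\in U\setminus\{0\}$.

**Lemma 6.2.** *Given a cluster, in time $\mathrm{poly}(N)$ we can find a subspace $E'\supsetneq E$ without looking at the labels, and then compute $\chi$ on $E'$ with failure probability at most $N^{-2}$.*

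*Proof.* Start with $U'=U$. While some hyperplane of $U'$ misses fewer than $D$ of the vectors $e(B)\in U'$, counted with multiplicity, replace $U'$ by that hyperplane. In total this loses fewer than $hD=t$ vectors. Since the vectors are nonzero, the final $U'$ is nonzero. Let $E'$ be its preimage in $\mathbb F_2^n$.

Among the at most $2^h=\mathrm{poly}(N)$ characters $\chi'$ of $E'$ that agree with $\chi$ on $E$, choose one that maximizes
$$\sum_{B:\,e(B)\in E'}\chi'(e(B))\,y^B.$$
A wrong $\chi'$ disagrees with $\chi$ on at least $D$ of these vectors. The score of $\chi$ exceeds that of $\chi'$ by twice the sum of the corresponding $\xi^B$. These are independent, lie in $[-1,1]$, and have mean at least $\rho^{2g}$. By Hoeffding's inequality, their sum is nonpositive with probability at most $\exp(-D\rho^{4g}/2)\le e^{-h}N^{-2}$. A union bound over $\chi'$ completes the proof. $\square$

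To find clusters, we run the predictor as if $a$ were the all-ones vector. Set each input "$e$ was observed with value $-1$" to false. Replace each input "$e$ was observed with value $+1$" by the OR of the variables "$i\in W$" over all $i$ with $e_i=e$. This gives a monotone circuit in $W\subseteq[M]$ with at most $3N^2$ gates. Let $C_e$ be its output "$T_e=+1$". By soundness, for every character $\psi$,
$$C_e(W)=1\ \text{ and }\ \psi(e_i)=1\text{ for all }i\in W\quad\Longrightarrow\quad\psi(e)=1.\tag2$$
In this section, call $e$ *robust* if $C_e(W)=1$ for at least a quarter of the $m$-subsets $W$.

**Lemma 6.3.** *If some robust location lies outside $E$, then there is a cluster with $2gt$ sets. Given the circuit, we can find it in time $\mathrm{poly}(N)$ without looking at the labels.*

*Proof.* Fix the inputs $i$ with $e_i\in E$ to true. By monotonicity, this preserves robustness. We attach to each gate a family of subsets of the remaining indices. Input $i$ gets $\{\{i\}\}$, the constant true gets $\{\emptyset\}$, and the constant false gets the empty family. An OR gate starts with the union of its two incoming families. An AND gate starts with all unions of one member from each.

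We then simplify the family. Recall that a *sunflower* is a collection of sets that are pairwise disjoint outside a common core, and that the parts outside the core are its *petals*. The Erdős–Rado lemma [9] states that more than $j!(\ell-1)^j$ sets of size $j$ contain a sunflower with $\ell$ petals, and its proof finds one in polynomial time. While the family has more than $\Lambda^j$ sets of some size $j\le2g$, we *pluck*: we find a sunflower with $2gt$ petals among these sets, and replace its members by their core. At the end we *discard* all sets of size greater than $g$.

Each finished family has at most $2\Lambda^g$ members. So each gate starts with at most $4\Lambda^{2g}$ sets, and at most $N^3$ sunflowers are plucked in all. Let $e\notin E$ be robust.

**Claim 6.4.** *The family of $C_e$ contains the empty set.*

*Proof.* Suppose $W$ contains no discarded set. By induction, for every gate that is true on $W$, the set $W$ contains a member of the gate's family. Put $x=\Lambda m/M\le N^{-\delta/2}$. If the claim were false, then for a random $m$-subset $W$,
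$$\Pr[C_e(W)=1]\le\sum_{j\ge1}x^j+3N^2\sum_{j>g}x^j=o(1),$$
which contradicts robustness. $\square$

Now go through the petals of each plucked sunflower in order, working in $\mathbb F_2^n/E$. Keep a petal if the span of its vectors meets the span of the petals already kept only in $0$. Call the sunflower *safe* if at least $s$ petals are kept.

**Claim 6.5.** *Some plucked sunflower is not safe.*

*Proof.* Let $\psi$ be a uniformly random character that is trivial on $E$, and let $W_\psi=\{i:\psi(e_i)=1\}$. A petal lies in $W_\psi$ with probability at least $4^{-g}$. For the kept petals of one sunflower these events are independent, because their spans form a direct sum. So a safe sunflower has no petal in $W_\psi$ with probability at most $(1-4^{-g})^s\le N^{-4}$.

Suppose all plucked sunflowers are safe. Then with probability at least $1-1/N$, each of them has a petal in $W_\psi$. On this event, whenever $W_\psi$ contains a core, it contains one of the sets that the core replaced. By induction, every gate whose family has a member inside $W_\psi$ is then true on $W_\psi$. Claim 6.4 gives $C_e(W_\psi)=1$, and (2) gives $\psi(e)=1$. But $e\notin E$, so $\psi(e)=1$ has probability exactly $1/2$, a contradiction. $\square$

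Take a sunflower that is not safe, and let $U$ be the span of its kept petals. It is spanned by at most $2gs=h$ of the $e_i$. The span of every rejected petal meets $U\setminus\{0\}$. So does the span of every kept petal, since petals are nonempty and their vectors lie outside $E$. Hence each of the $2gt$ disjoint petals has a subset $B$ with $e(B)\in U\setminus\{0\}$. $\square$

*Proof of Theorem 1.3.* Start with $E=\{0\}$, and alternate between the procedures of Lemmas 6.3 and 6.2 until no cluster is found. There are at most $n$ successful rounds, and the clusters do not depend on the labels. So with probability at least $1-1/N$ all computed values are correct. The final $E$ contains every robust location.

By Lemma 2.1 and a union bound over the outputs, with probability at least $1-1/N$ this includes every location that the circuit predicts with probability at least $1/2$ when $a$ is the all-ones vector. The other locations have mass at most $2\epsilon$. Output $\chi$ on $E$ and zero elsewhere.

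If the circuit is not given, try each of the $M^{O(h)}$ possible subspaces $U$. For each one, greedily build a maximal collection of disjoint sets $B$ as in Definition 6.1. A chosen set meets at most $2g$ of the $2gt$ sets promised by Lemma 6.3. So for the right $U$ we find at least $t$ sets, which is a cluster. $\square$

## 7 Sum-of-Squares Lower Bounds

Recall that a degree $k$ pseudo-expectation satisfying $Y_i^2=1$ is a linear functional on multilinear polynomials of degree at most $k$, with $\tilde{\mathbb E}[1]=1$ and $\tilde{\mathbb E}[f^2]\ge0$ whenever $\deg f\le k/2$. Products are reduced using $Y_i^2=1$. The following lemma is the construction of [13, 27].

**Lemma 7.1.** *Let $k\ge d$ be even and let $\mathcal C=\mathrm{cl}_k(\Omega)$. Suppose $\psi:\mathcal C\to\{\pm1\}$ satisfies $\psi(u+u')=\psi(u)\psi(u')$ whenever $u,u',u+u'\in\mathcal C$. Then setting $\tilde{\mathbb E}[Y^u]=\psi(u)$ for $u\in\mathcal C$, and $\tilde{\mathbb E}[Y^u]=0$ otherwise, defines a degree $k$ pseudo-expectation.*

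*Proof.* On vectors of weight at most $k/2$, the relation $u+u'\in\mathcal C$ is an equivalence relation. The moment matrix is block diagonal, with one block for each class. In the class of $u_0$ its entries are $\psi(u+u_0)\psi(u'+u_0)$, so each block is positive semidefinite. Also $\psi(0)=1$. $\square$

*Proof of Theorem 1.4.* For (a), apply Lemma 7.1 with $k=w$ and $\psi=\chi$. The resulting $X$ equals $T$ on $\mathrm{cl}_w(\Omega)$ and is zero elsewhere.

For (b), the standard symmetrization inequality gives
$$\mathbb E\sup_{X\in K_w}\Big[\frac1m\sum_iX_{e_i}T_{e_i}-\mathbb E_{e\sim\mathcal D}X_eT_e\Big]\le2R^m(K_w).$$
The $X$ from (a) shows that the left side is at least $\epsilon_w(m)$.

For (c), suppose $e\notin\mathrm{cl}_w(\Omega)$. Then $e$ is not a sum of at most $w/d$ observed locations, since all partial sums would have weight at most $w$. So for uniform $a$, the sign $T_e$ is orthogonal to every monomial of degree at most $w/d$ in the observed values. The mean squared error at $e$ is therefore at least $1$. $\square$

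Conversely, every $X\in K_{2w}$ that fits the noiseless observations equals $T$ on $\mathrm{cl}_w(\Omega)$. Indeed, if $u,u'$ have weight at most $w$ and $\tilde{\mathbb E}[Y^u]=\chi(u)$, then $\tilde{\mathbb E}[(Y^u-\chi(u))^2]=0$. Cauchy–Schwarz then gives $\tilde{\mathbb E}[Y^{u+u'}]=\chi(u)\tilde{\mathbb E}[Y^{u'}]$. So up to a factor of two in the level, $\epsilon_w(m)$ is exactly the noiseless error of the hierarchy.

*Proof of Theorem 1.5(a).* Call a $d$-subset of $[q]$ a *face*, and identify it with its vector. For a face $F$ and a point $z\notin F$, the vector of $F$ is the sum of the $d$ other faces inside $F\cup\{z\}$. The partial sums have weight at most $d^2$. So width $d^2$ resolution derives $F$ from any *stacked triangulation* of $F$, that is, any collection of faces obtained from $F$ by repeating this subdivision with new points.

Lubetzky and Peled [19] proved that, for a constant $C=C(d)$, if each face is present independently with probability $Cq^{-1/(d-1)}$, then a given face has a stacked triangulation with probability $1-o(1)$. With high probability, a sample of size $m=O(q^{d-1/(d-1)})$ contains such a random set of faces. So every face has $p(F)\ge1/2$, and the proof of Theorem 1.1 recovers all of them. $\square$

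A single subdivision already gives the exponent $d-1/d$ without [19]. This is enough for a separation when $d\ge7$.

*Proof of Theorem 1.5(b).* Split $[q]$ into $d$ nearly equal parts, and call a face *rainbow* if it meets all of them. A random face is rainbow with probability $d!/d^d-o(1)$. Let $\Omega'$ be the set of distinct rainbow faces in the sample. Put $\alpha=d/2^{d-1}+\gamma$ and $f_0=q^{\gamma/(4d)}$.

**Claim 7.2.** *With probability $1-o(1)$, for every $1\le f\le f_0$, the sum of any $f$ distinct faces of $\Omega'$ has weight greater than $\gamma f/(2d)$.*

*Proof.* Consider $f$ rainbow faces whose sum has weight $b\le\gamma f/(2d)$. At most $db$ points lie in the $(d-1)$-subsets that make up this sum. Let $z$ be any other point of these faces. The faces through $z$ form a nonempty subset of a $(d-1)$-dimensional grid, with an even number of elements on every axis-parallel line. Such a subset has at least two nonempty parallel slices, each with the same property. By induction it has at least $2^{d-1}$ elements.

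Counting incidences, the $f$ faces cover at most $df/2^{d-1}+db\le(\alpha-\gamma/2)f$ points. So there are at most $q^{(\alpha-\gamma/2)f}\,O(f^d)^f$ such collections. Each lies in the sample with probability at most $\big(m/\binom qd\big)^f=O(q^{-\alpha})^f$. The union bound is $\sum_{f\ge1}O(q^{-\gamma/4})^f=o(1)$. $\square$

Assume the conclusion of the claim, and let $k$ be the largest even integer that is at most $\gamma f_0/(6d)$. Every $u\in\mathrm{cl}_k(\Omega')$ is the sum of a set $S(u)$ of at most $f_0/3$ faces of $\Omega'$. Indeed, by induction a newly derived vector is the sum of $f\le2f_0/3$ distinct faces. Its weight is at most $k$, so the claim forces $f\le2dk/\gamma\le f_0/3$.

No nonempty set of at most $f_0$ faces sums to zero. So $S(u)$ is unique, and $S(u+u')$ is the symmetric difference of $S(u)$ and $S(u')$ whenever all three are defined.

Give each face of $\Omega'$ the Rademacher sign of its first occurrence in the sample, and let $\psi(u)$ be the product of the signs in $S(u)$. Lemma 7.1 yields an $X\in K_k$ that matches all these signs. The remaining signs are independent of $X$ and contribute zero in expectation. Repeated faces make up an $o(1)$ fraction of the sample in expectation, and the event that the claim fails contributes $o(1)$. Hence $R^m(K_k)\ge d!/d^d-o(1)$. $\square$

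## Conclusions

For uniform sampling, resolution, strong refutation and noisy prediction share a threshold. We have shown that for tensors with $\pm1$ factors and independent noise, the link between resolution and prediction survives under every sampling distribution, while the link with strong refutation does not.

Two questions remain open. The first is whether the overhead in Theorem 1.1 can be made polylogarithmic for all $w$. This would give the full tradeoff between time and observations for each distribution. The obstacle is the factor $j$ in Lemma 3.3. Without noise, the corresponding factor can be reduced to roughly $\log j$ [3]. The second is what should replace resolution for tensors with general real factors. Our algorithms rely on exact knowledge forming a subspace, and we do not know an analogue of this in that setting.
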